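# Uniform Convergence Rate of the Eigenvector Empirical Spectral Distribution of Sub-Gaussian Wigner Matrices over Arbitrary Sets of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_x$ be the eigenvector empirical spectral distribution (VESD), in the direction $x$, of an $n\times n$ Wigner matrix with independent sub-Gaussian entries. For every set $\mathcal T$ of unit vectors, we show that the largest Kolmogorov distance from $H_x$, $x\in\mathcal T$, to the semicircle law is $O(\gamma(\mathcal T)/\sqrt n)$ with a Gaussian tail, where $\gamma(\mathcal T)$ is the Gaussian width. This is the exact order of the expectation, for every $n$ and $\mathcal T$, in two standard cases: real matrices with real directions, and complex matrices whose off-diagonal entries have independent real and imaginary parts of equal variance. For one direction we obtain a Dvoretzky–Kiefer–Wolfowitz inequality, which for i.i.d. entries holds only if they are sub-Gaussian. We also prove a Gordon-type inequality for the spectral projection on any subinterval of $[-2,2]$. The main tool is an isotropic local semicircle law without logarithmic loss, valid for all spectral parameters and all moments.

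**Keywords:** Wigner matrices, Eigenvectors, Convergence rate, Gaussian width, Isotropic local law

## 1 Introduction and main results

Let $W_n=n^{-1/2}(X_{ij})_{i,j=1}^n$ be a Hermitian random matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. We work under the following condition.

**(A)** The entries $X_{ij}$, $i\le j$, are independent and centered, $E|X_{ij}|^2=1$ for $i<j$, and $E\exp(|X_{ij}|^2/K^2)\le2$ for all $i\le j$.

The empirical spectral distribution $F^{W_n}$ then converges to the semicircle law $F$, with density $(2\pi)^{-1}\sqrt{4-\lambda^2}$ on $[-2,2]$. The VESD in the direction of a unit vector $x\in\mathbb C^n$ is
$$H_x(\lambda)=\sum_{i=1}^n|\mathbf u_i^*x|^2\,\mathbf 1(\lambda_i\le\lambda).$$

The VESD comes from Silverstein's proposal [17] to test whether the eigenvectors resemble a Haar matrix by means of the partial sums of $|\mathbf u_i^*x|^2$. Central limit theorems for its linear statistics were proved in [1, 2]. A Brownian bridge limit was obtained in [3] for delocalized $x$ under four matching moments.

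Xia and Bai [22] studied the Kolmogorov distance $\|H_x-F\|$. Under eight moments they proved the rates $n^{-1/4}$ in probability and $n^{-1/6}$ almost surely. Their simulations indicated that the true rate is $n^{-1/2}$ and does not depend on $x$. The isotropic local laws of [6, 10] give $n^{-1/2+\epsilon}$ outside an event of probability $n^{-D}$; see [21] for sample covariance matrices. For individual eigenvectors, optimal delocalization bounds with polynomially small failure probability are due to [5, 14, 20].

Each of these results concerns one direction, or a family small enough for a union bound. The rate cannot be uniform over the whole sphere, because $\|H_x-F\|\ge1/2$ when $x$ is an eigenvector. The question is therefore over which sets of directions it is uniform, and what the rate is for other sets. For a Haar matrix, questions of this kind are governed by the Gaussian width [9]
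$$\gamma(\mathcal T)=E\sup_{x\in\mathcal T}|g^*x|,$$
where the real and imaginary parts of the coordinates of $g\in\mathbb C^n$ are independent standard normal variables. We show that the same quantity governs Wigner matrices.

Throughout, $\mathcal T$ is an arbitrary nonempty deterministic set of unit vectors in $\mathbb C^n$, so that $1\le\gamma(\mathcal T)\le\sqrt{2n}$. The positive constants $C,c$ depend only on $K$.

**Theorem 1.** *Assume (A).*

*(a) For every $p\ge1$, with probability at least $1-e^{-p}$,*
$$\sup_{x\in\mathcal T}\|H_x-F\|\le C\,\frac{\gamma(\mathcal T)+\sqrt p}{\sqrt n}.$$

*(b) Suppose in addition that either (R) the entries are real and $\mathcal T\subset\mathbb R^n$, or (C) $\Re X_{ij}$ and $\Im X_{ij}$ are independent with variance $1/2$ for $i<j$. Then*
$$c\,\frac{\gamma(\mathcal T)}{\sqrt n}\le E\sup_{x\in\mathcal T}\|H_x-F\|\le C\,\frac{\gamma(\mathcal T)}{\sqrt n}.$$

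The upper bound has a counterpart on all scales. Let $P_I$ be the spectral projection of $W_n$ on $I$, so that $H_x(I)=\|P_Ix\|^2$.

**Theorem 2.** *Assume (A), let $p\ge1$, and let $I\subset[-2,2]$ be an interval of positive length. Each of the following holds with probability at least $1-e^{-p}$:*
$$\sup_{x\in\mathcal T}\Big|\|P_Ix\|-\sqrt{F(I)}\Big|\le C\,\frac{\gamma(\mathcal T)+\sqrt p}{\sqrt n},\tag{1.1}$$
$$\max_{i\le n}\sup_{x\in\mathcal T}|\mathbf u_i^*x|\le C\,\frac{\gamma(\mathcal T)+\sqrt{\log n}+\sqrt p}{\sqrt n}.\tag{1.2}$$

Both upper bounds rest on the next theorem. Let $s(z)$ be the Stieltjes transform of $F$, and let $\|\cdot\|_p$ be the $L^p$ norm.

**Theorem 3.** *Assume (A). For all unit vectors $x,y$, all $z=u+iv$ with $v>0$, and all $p\ge1$,*
$$\big\|x^*(W_n-z)^{-1}y-s(z)\,x^*y\big\|_p\le C\left(\sqrt{\frac{p\,\Im s(z)}{nv}}+\frac p{nv}\right).$$

Compared with [6, 10], Theorem 3 has no factor $n^\epsilon$ or power of $\log n$, and it allows $p$ as large as $n$. The second feature is what gives access to exponentially large sets of directions.

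**Remark 1.** Under (R) or (C), Theorem 1 shows that the VESD converges in mean uniformly over $\mathcal T_n$ if and only if $\gamma(\mathcal T_n)=o(\sqrt n)$. It does so at the rate $n^{-1/2}$ if and only if $\gamma(\mathcal T_n)$ is bounded. The rate is $\sqrt{\log n/n}$ for an orthonormal basis, $\sqrt{d/n}$ for a $d$-dimensional subspace, and $\sqrt{(k/n)\log(en/k)}$ for $k$-sparse vectors.

**Remark 2.** For one direction, Theorem 1(a) is the Dvoretzky–Kiefer–Wolfowitz inequality
$$P(\|H_x-F\|\ge t)\le Ce^{-cnt^2},\qquad t>0.\tag{1.3}$$
It gives the almost sure rate $\sqrt{\log n/n}$ along any deterministic sequence of directions.

Condition (A) is stronger than the moment conditions of [22], but (1.3) requires it. Let the off-diagonal entries be i.i.d. with mean zero and variance one, and let the diagonal entries be i.i.d., with laws not depending on $n$. For $j\in\{1,2\}$ write $W_n\mathbf e_j=W_{1j}\mathbf e_1+r$. The vector $r$ is independent of $W_{1j}$, and $P(\|r\|\le2)\ge1/2$ for large $n$. Applying $P_{[-2,2]}$ gives
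$$|W_{1j}|\,\|P_{[-2,2]}\mathbf e_1\|\le2+\|r\|.$$
So $|W_{1j}|\ge8$ and $\|r\|\le2$ force $\|H_{\mathbf e_1}-F\|\ge3/8$. Hence (1.3) implies $P(|X_{1j}|\ge8\sqrt n)\le Ce^{-cn}$, and the entries are sub-Gaussian.

**Remark 3.** Theorem 1(a) also controls Silverstein's partial sums, because
$$\max_k\Big|\sum_{i\le k}|\mathbf u_i^*x|^2-\frac kn\Big|\le\|H_x-F\|+\|F^{W_n}-F\|,\qquad F^{W_n}=\frac1n\sum_jH_{\mathbf e_j}.$$

**Remark 4.** Inequality (1.1) has the form of the deviation inequality [9, 12] for a matrix with $nF(I)$ independent rows. Let $\mathcal T$ be the set of $k$-sparse unit vectors. If $nF(I)\ge C\epsilon^{-2}k\log(en/k)$, then with probability at least $1-e^{-c\epsilon^2nF(I)}$ the map $F(I)^{-1/2}P_I$ distorts the length of every $k$-sparse vector by a factor within $1\pm\epsilon$. Similarly, take $p=k\log(en/k)$ in (1.2) and sum over $k$. With probability at least $1-C/n$, every eigenvector has mass at most $C(k/n)\log(en/k)$ on every set of $k$ coordinates, for all $k$ at once.

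Section 2 describes the method. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. Appendix I contains the supporting lemmas, and Appendix II lists known results.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The $\sigma$-field $\mathcal F_k$ is generated by the leading $k\times k$ minor $W_{[k]}$ of $W_n$. We put $E_k=E(\cdot\mid\mathcal F_k)$ and $\|Y\|_{r,k}=(E_{k-1}|Y|^r)^{1/r}$. We use freely that the bounds $\|Y\|_p\le C(a\sqrt p+bp)$ and $P(|Y|>C(a\sqrt p+bp))\le Ce^{-p}$, each for all $p\ge1$, are equivalent up to constants.

## 2 Proof Strategy

In [22] the rows of $W_n$ are exposed one at a time with $z$ fixed. Each row contributes a variance of order $(nv)^{-2}$, and the total $1/(nv^2)$ leads to the rate $n^{-1/4}$. We let the matrix grow one row at a time and move $z$ as it grows. Early rows are then seen from far above the real axis, and the total variance drops to $\Im s/(nv)$. No comparison with a Gaussian matrix is needed, so exponential probability bounds are preserved.

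The use of characteristics in local laws is known for matrix Brownian motion [18], and the deterministic equation for minors appears in [16]. Here we follow the characteristics of the random minor process.

Fix $z=u+iv$ and write $s=s(z)$, $\rho=\Im s$ and $N=N(z)=nv\rho$. Recall that $|s|<1$ and $z=-1/s-s$. For fixed $u$, the quantity $N(z)$ increases from $0$ to $n$ with $v$. For $0\le k\le n$ put
$$t_k=\frac kn,\qquad z_k=-\frac1s-t_ks,\qquad \ell_k=\frac n{|s|^2}-k,\qquad v_k=\Im z_k=\frac{\rho\ell_k}n,\qquad N_k=\rho^2\ell_k .$$
Thus $z_n=z$, $N_n=N$ and $1/\ell_n=\rho/(nv)$. When $N\ge2$ we have
$$\frac{|s|^2}n\le\frac1{\ell_k},\qquad \frac1{\rho\ell_k}=\frac1{\sqrt{N_k\ell_k}},\qquad |z_k-z_{k-1}|\le\frac{v_k}{N_k},\qquad\sum_k\ell_k^{-1-a}\le C_a\ell_n^{-a}\quad(a>0).\tag{2.1}$$
In particular $|\lambda-z_k|$ and $|\lambda-z_{k-1}|$ are within a factor $2$ of each other for all real $\lambda$.

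Define
$$G_k=(W_{[k]}-z_k)^{-1},\qquad R_k=(W_{[k-1]}-z_k)^{-1},\qquad Y_k=G_k-sI_k,\qquad T_k=\operatorname{tr}Y_k.$$
All these matrices are padded with zeros to size $n\times n$, and $Y_0=0$. Let $w_k=(W_{1k},\dots,W_{k-1,k},0,\dots,0)^T$, and put
$$\xi_k=w_k^*R_kw_k-\tfrac1n\operatorname{tr}R_k-W_{kk},\qquad\delta_k=\tfrac1n\operatorname{tr}R_k-t_ks,$$
$$\alpha_k=\frac s{1-s\delta_k-s\xi_k},\qquad\beta_k=\frac s{1-s\delta_k}.$$
Then $\beta_k$ is $\mathcal F_{k-1}$-measurable and $\alpha_k=\beta_k+\alpha_k\beta_k\xi_k$. The Schur complement formula and the resolvent identity give
$$G_k=R_k+\alpha_k(R_kw_k-\mathbf e_k)(w_k^*R_k-\mathbf e_k^*),\qquad R_k=G_{k-1}-\frac snR_kG_{k-1}.\tag{2.2}$$

For a deterministic matrix $A$ let
$$Q_k=(w_k^*R_k-\mathbf e_k^*)A(R_kw_k-\mathbf e_k),\qquad q_k=E_{k-1}Q_k=A_{kk}+\tfrac1n\operatorname{tr}AR_k^2,\qquad\zeta_k=Q_k-q_k .$$
By (2.2), $\operatorname{tr}A(Y_k-Y_{k-1})=\alpha_kQ_k-sq_k+\frac sn\operatorname{tr}AR_k(R_k-G_{k-1})$. That is,
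$$\operatorname{tr}A(Y_k-Y_{k-1})=\beta_k\zeta_k+(\beta_k-s)q_k+\alpha_k\beta_k\xi_kQ_k-\frac{s^2}{n^2}\operatorname{tr}AR_k^2G_{k-1}.\tag{2.3}$$
The first term is a martingale difference. We use (2.3) with $A=I_n$ in Lemma 3, and with $A=xx^*$ for Theorem 3.

The lower bound needs a different idea. The form $x^*W_nx$ does not detect the Gaussian width: for a sign matrix and $\mathcal T=\{\mathbf e_1,\dots,\mathbf e_n\}$ it is at most $n^{-1/2}$. We extract products of independent blocks from $x^*W_n^2x$ and $x^*W_n^3x$, and compare them with Gaussian processes using the Bednorz–Latała theorem. Products of random matrices were used for a related purpose by Mendelson [13].

## 3 Proof of Theorem 1

### 3.1 The upper bound

We deduce (a) from (1.1), which is proved in Section 4. Put $\theta=(\gamma(\mathcal T)+\sqrt p)/\sqrt n$. We may assume $\theta\le1/2$. Let $J=\lceil\log_2(1/\theta)\rceil$.

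For $0\le j\le J$, split $(-2,2]$ into $2^j$ half-open intervals of $F$-measure $2^{-j}$. Apply (1.1) to each of them with $p+1+2j$ in place of $p$. With probability at least $1-e^{-p}$, every interval $I$ of every level $j$ satisfies
$$\sup_{x\in\mathcal T}|H_x(I)-F(I)|\le C\big(2^{-j/2}\theta\sqrt{1+j}+\theta^2(1+j)\big).$$

If $\lambda$ is an endpoint at level $J$, then $(-2,\lambda]$ is a disjoint union of at most one interval from each level. The mass of $H_x$ outside $(-2,2]$ is controlled by level $0$. By monotonicity between endpoints,
$$\sup_{x\in\mathcal T}\|H_x-F\|\le C\theta+C\theta^2(1+J)^2+2^{-J}\le C\theta .$$
This proves (a). Integrating the tail gives the upper bound in (b).

### 3.2 The lower bound

We may take $\mathcal T$ finite. Put $\Delta=E\max_x\|H_x-F\|$. Since $H_x$ has a jump of size at least $1/n$, we have $\Delta\ge1/(2n)$. We may therefore assume that $n$ is large.

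Let $\mathsf G=(g_{ij})$ have independent real standard normal entries. We shall prove
$$E\max_x|x^*\mathsf Gx|\le C\sqrt n\,\Delta.\tag{3.1}$$
To see that this suffices, let $Z_x=\Re(x^*\mathsf Gx)+\Im(x^*\mathsf Gx)$. Each $Z_x$ is standard normal, and
$$\|Z_x-Z_y\|_2=\|xx^*-yy^*\|_{\rm HS}\ge\min_{|\omega|=1}\|x-\omega y\|.$$
Moreover $\big||g^*x|-|g^*y|\big|\le|g^*(x-\omega y)|$ whenever $|\omega|=1$. Lemma 7 now gives $\gamma(\mathcal T)\le C+CE\max Z_x\le CE\max|Z_x|$, and (3.1) gives the lower bound.

*Step 1: multilinear terms.* Integration by parts gives
$$\Big|x^*W_n^jx-\int\lambda^j\,dF\Big|\le2(\|W_n\|+2)^j\|H_x-F\|.$$
By Lemma 9, for $j=2,3$,
$$E\max_x\Big|x^*W_n^jx-\int\lambda^j\,dF\Big|\le C\Delta+Ce^{-n}\le C\Delta.\tag{3.2}$$

Let $\mathcal E_1,\dots,\mathcal E_j$ be disjoint sets of unordered off-diagonal positions. For $S\subset\{1,\dots,j\}$, let $\mathcal G_S$ be generated by the entries in $\bigcup_{l\in S}\mathcal E_l$. The operator
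$$\Pi=\sum_S(-1)^{j-|S|}E(\cdot\mid\mathcal G_S)$$
increases the expected maximum in (3.2) by a factor of at most $2^j$. It fixes monomials of degree $j$ that contain one entry from each $\mathcal E_l$. It annihilates constants and all other monomials of degree $j$.

The resulting expression is real-linear in each of the $j$ independent families of entries. In case (C), Jensen's inequality allows us to discard either the real parts or the imaginary parts of each family. The remaining real variables are centered and have first absolute moments at least $c$, by (A) and Hölder's inequality. By symmetrization and contraction [11], we may replace them by independent signs at the cost of a constant factor.

*Step 2: the off-diagonal part of $\mathsf G$.* Let $J_1,J_2$ be disjoint sets of at most $\delta n$ indices, where $\delta$ is a small absolute constant. Let $J_3$ consist of the remaining indices, and let $x^{(a)}$ be the restriction of $x$ to $J_a$. Take $\mathcal E_1=J_1\times J_3$ and $\mathcal E_2=J_3\times J_2$. Then
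$$\Pi\,x^*W_n^2x=2\Re\big(x^{(1)*}W_{J_1J_3}W_{J_3J_2}x^{(2)}\big).$$

Let $\mathcal M$ be the set of real matrices $\pm\Re(x^{(2)}x^{(1)*})$ and $\pm\Im(x^{(2)}x^{(1)*})$ with $x\in\mathcal T$. Step 1 gives
$$E\max_{M\in\mathcal M}\sum_{l\in J_3}\varepsilon_l^TM\eta_l\le Cn\Delta,\tag{3.3}$$
where $\eta_l\in\mathbb R^{J_1}$ and $\varepsilon_l\in\mathbb R^{J_2}$ are independent vectors of independent signs. In case (R) the imaginary parts vanish. In case (C) they are obtained by keeping the imaginary parts of the family $\mathcal E_2$.

For a real unit vector $a$ we have $E|\eta_l^Ta|\ge3^{-1/2}$. Symmetrization and contraction also give
$$E\sup_{\|a\|=1}\Big|\sum_l\big(|\eta_l^Ta|-E|\eta_l^Ta|\big)\Big|\le4\sqrt{|J_1||J_3|}\le4\sqrt\delta\,n .$$
So for small $\delta$, with probability at least $1/2$, we have $\sum_l|\eta_l^Ta|\ge cn$ for all unit $a$.

A difference $M-M'$ of elements of $\mathcal M$ has rank at most $4$. Taking for $a$ its top right singular vector, we obtain on this event
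$$\sum_l\|(M-M')\eta_l\|\ge cn\|M-M'\|_{\rm HS}.$$
Apply Lemma 4 conditionally on the $\eta_l$, with $f_l(M)=M\eta_l/\sqrt n$, $Z_M=\operatorname{tr}\mathsf G_{J_1J_2}M$ and $\Xi=2\|\mathsf G\|$. By (3.3),
$$E\max_x|x^{(1)*}\mathsf G_{J_1J_2}x^{(2)}|\le C\sqrt n\,\Delta .$$

The sum $\sum_{i\ne j}g_{ij}\bar x_ix_j$ is four times the average, over all subsets $J$, of its restriction to $i\in J$, $j\notin J$. Each of $J$ and $J^c$ splits into a bounded number of sets of size at most $\delta n$. Hence (3.1) holds for the off-diagonal part of $\mathsf G$.

*Step 3: the diagonal part of $\mathsf G$.* Partition the indices into sets $J_1,J_2,J_3$, each of size at least $n/4$. Take for $\mathcal E_1,\mathcal E_2,\mathcal E_3$ the three sets of positions joining two different parts. A walk that uses one position from each of them ends in the part where it starts. Thus Step 1 gives
$$E\max_x\Big|\sum_{(a,b,d)}x^{(a)*}\Gamma_{J_aJ_b}\Gamma_{J_bJ_d}\Gamma_{J_dJ_a}x^{(a)}\Big|\le Cn^{3/2}\Delta,$$
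where $\Gamma$ is a symmetric matrix of independent signs and the sum runs over the permutations of $(1,2,3)$.

The law of $\Gamma$ is invariant under conjugation by diagonal sign matrices. Averaging over these conjugations yields
$$E\max_x\Big|\sum_i|x_i|^2\tau_i\Big|\le Cn^{3/2}\Delta .$$
Here $\tau_i$ is the sum of $\Gamma_{ij}\Gamma_{jk}\Gamma_{ki}$ over the triangles that contain $i$ and have one vertex in each part.

Now condition on $(\tau_i)_{i\in J_1}$. The sum $\tau=\sum_{i\in J_a}\tau_i$ is the same for $a=1,2,3$. By exchangeability, the conditional mean of $\tau_j$ for $j\in J_a$, $a\neq1$, is $\tau/|J_a|$. Since $\|\tau\|_2\le n^{3/2}$ and $\sqrt n\le2n^{3/2}\Delta$, Jensen's inequality gives
$$E\max_x\Big|\sum_{i\in J_1}|x_i|^2\tau_i\Big|\le Cn^{3/2}\Delta .$$

For $i\in J_1$ write $\tau_i=\sum_{j\in J_2}\Gamma_{ij}h_{ij}$, where $h_{ij}=\sum_{k\in J_3}\Gamma_{jk}\Gamma_{ki}$. The $h_{ij}$ are independent of $\Gamma_{J_1J_2}$, and $E|h_{ij}|$ has a common value of at least $c\sqrt n$. Absorb their signs into $\Gamma_{ij}$ and apply Jensen's inequality again to get
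$$E\max_x\Big|\sum_{j\in J_2}\sum_{i\in J_1}\Gamma_{ij}|x_i|^2\Big|\le Cn\Delta .$$
Apply Lemma 4 on $\mathcal T\times\{\pm1\}$, with $f_j=\pm n^{-1/2}(|x_i|^2)_{i\in J_1}$, $Z=\pm\sum_{i\in J_1}g_{ii}|x_i|^2$ and $\Xi=\|(g_{ii})_i\|$. It gives $E\max_x|\sum_{i\in J_1}g_{ii}|x_i|^2|\le C\sqrt n\Delta$. The same bound holds for $J_2$ and $J_3$. This proves (3.1), and hence Theorem 1. ∎

## 4 Proof of Theorem 2 and Theorem 3

### 4.1 Proof of Theorem 3

By polarization we may take $y=x$. Suppose first that $N\ge L'p$, where $L'$ will be chosen larger than the constant $L$ of Lemma 3. Use (2.3) with $A=xx^*$, and put
$$S_k=x^*Y_kx,\qquad \mu_k=\ell_k^{-1}+|x_k|^2,\qquad\chi_k=\mathbf 1\big(|T_{k-1}|\le n\rho/8,\ |S_{k-1}|\le\rho\big).$$

Suppose that $\chi_k=1$. Then $\|G_{k-1}x\|^2=\Im(x^*G_{k-1}x)/v_{k-1}\le2n/\ell_k$. Hence $\|R_kx\|^2=\|R_k^*x\|^2\le Cn/\ell_k$. The linear forms $\phi_k=w_k^*R_kx$ and $\phi_k'=x^*R_kw_k$ therefore satisfy
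$$\|\phi_k\|_{r,k}+\|\phi_k'\|_{r,k}\le C\sqrt{r/\ell_k}.$$
Since $Q_k=(\phi_k-x_k)(\phi_k'-\bar x_k)$, it follows that
$$|q_k|\le C\mu_k,\qquad\|\zeta_k\|_{r,k}\le C\big(|x_k|\sqrt{r/\ell_k}+r/\ell_k\big).$$
The last term of (2.3) is at most $C/(\rho\ell_k^2)$ in modulus.

Put
$$\psi_k=|s\xi_k|\big(|\phi_k|^2+|\phi_k'|^2+|x_k|^2\big)\mathbf 1(|s\xi_k|\le1/4).$$
By Lemma 1 and (2.1),
$$E_{k-1}\psi_k\le\frac{C\mu_k}{\sqrt{\ell_k}},\qquad\|\psi_k\|_{r,k}\le C|x_k|\sqrt{\frac r{\ell_k}}+Cr\Big(\frac1{\ell_k}+\frac{|x_k|^2}{\rho\ell_k}\Big).$$
When $\chi_k=1$ and $|s\xi_k|\le1/4$, identity (2.3) and Lemma 1 give
$$|S_k-S_{k-1}-\beta_k\zeta_k|\le C\Big(\psi_k+\frac{\mu_k|T_{k-1}|}n+\frac{\mu_k}{\rho\ell_k}\Big).\tag{4.1}$$

Set $\Psi=\sqrt{p/\ell_n}+p/(\rho\ell_n)$, which is the bound claimed in the theorem. Apply Lemma 5 to $\chi_k\beta_k\zeta_k$ and to $\chi_k\psi_k$, with $a^2=C/\ell_n$ and $b=C/(\rho\ell_n)$. Note also that $\sum_k\mu_k\ell_k^{-1/2}\le C\ell_n^{-1/2}$. Outside an event of probability $2e^{-p}$, we obtain
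$$\max_j\Big|\sum_{k\le j}\chi_k\beta_k\zeta_k\Big|+\sum_k\chi_k\psi_k\le C\Psi .$$
By Lemma 3(b),
$$\Big\|\sum_k\frac{\mu_k|T_{k-1}|}n\Big\|_p\le Cp\sum_k\frac{\mu_k}{\rho\ell_k}\le\frac{Cp}{\rho\ell_n}.$$
So the last two terms of (4.1) sum to at most $C\Psi$ outside an event of probability $e^{-p}$.

Intersect these events with the event of Lemma 3(a). On the intersection, $\chi_1=\dots=\chi_k=1$ implies
$$|S_k|\le C\Psi=C\rho\big(\sqrt{p/N}+p/N\big).$$
This is at most $\rho$ if $L'$ is large, and then $\chi_{k+1}=1$. By induction, $|S_n|\le\min(C\Psi,\rho)$ with probability at least $1-7e^{-p}$.

For $N<L'p$, Lemma 2 with $M=L'p$ and the case just proved give $|S_n|\le Cp/(nv)$ with the same probability. The tail bound thus holds for all $p\ge1$, which proves Theorem 3. ∎

### 4.2 Proof of Theorem 2

We first show that, for unit vectors $x,y$,
$$\big\|x^*(P_I-F(I))y\big\|_p\le C\Big(\sqrt{\frac{pF(I)}n}+\frac pn\Big).\tag{4.2}$$
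Again we may take $y=x$. Let $a<b$ be the endpoints of $I$, let $V=b-a$, and put $f(z)=x^*(W_n-z)^{-1}x-s(z)$.

For $\lambda\ne a,b$,
$$\pi\mathbf 1_I(\lambda)=\int_a^b\Im\frac{du}{\lambda-u-iV}+\int_0^V\Re\frac{dv}{\lambda-a-iv}-\int_0^V\Re\frac{dv}{\lambda-b-iv}.$$
Moreover, for real $t$ and $h>0$,
$$\Big|\int_0^h\frac{t\,dv}{t^2+v^2}-\frac{ht}{t^2+h^2}\Big|\le\frac{Ch^2}{t^2+h^2}.$$
An error of this form also covers the points $\lambda=a,b$.

For $u\in\{a,b\}$, let $h_u$ be the largest $h\le V$ with $N(u+ih)\le p$. Integrating against $H_x-F$, we get
$$|H_x(I)-F(I)|\le\int_a^b|f(u+iV)|\,du+\sum_{u\in\{a,b\}}\Big(\int_{h_u}^V|f(u+iv)|\,dv+Ch_u\big(|f|+\Im s\big)(u+ih_u)\Big).$$

By Theorem 3, the terms at $u+ih_u$ have $L^p$ norm at most $Cp/n$. For $v>h_u$, the square root term in Theorem 3 is the larger one. On the rectangle $[a,b]\times(0,V]$ we have
$$\Im s\le C\sqrt{2-|u|+v}\le CF(I)/V,$$
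because the semicircle density is concave on $[-2,2]$. Minkowski's inequality now gives (4.2).

The passage from (4.2) to (1.1) follows the argument of [12]. Put $U_x=\|P_Ix\|-\sqrt{F(I)}$. By (4.2), $\|U_x\|_p\le C\sqrt{p/n}$. To estimate increments, we distinguish two cases.

If $p\le cnF(I)$ with $c$ small, then $\|P_Ix\|\ge\sqrt{F(I)}/2$ with probability at least $1-e^{-p}$. On that event,
$$|U_x-U_y|\le2F(I)^{-1/2}\big|\Re\,(x-y)^*(P_I-F(I))(x+y)\big|.$$
If $p>cnF(I)$, we use $|U_x-U_y|\le\|P_I(x-y)\|$ instead. In both cases (4.2) gives $|U_x-U_y|\le C\|x-y\|\sqrt{p/n}$ with probability at least $1-2e^{-p}$. Lemma 7, with the Gaussian process $\Re\,g^*x$, proves (1.1).

For (1.2), we may assume $p\le n$. Fix $z=u+i/n$ and consider the seminorm $U'_x=n^{-1}\|(W_n-z)^{-1}x\|$. Since $(U'_x)^2=n^{-1}\Im\,x^*(W_n-z)^{-1}x$, Theorem 3 gives $\|U'_x\|_p\le C\|x\|\sqrt{p/n}$ for all $x$. Lemma 7 then bounds $\sup_{\mathcal T}U'_x$ by $C(\gamma(\mathcal T)+\sqrt p)/\sqrt n$ with probability at least $1-e^{-p}$.

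If $|\lambda_i-u|\le1/n$, then $|\mathbf u_i^*x|\le\sqrt2\,U'_x$. By Lemma 9, $\|W_n\|\le C$ with probability at least $1-e^{-2n}$. A union bound over $Cn$ values of $u$, with $p+\log(Cn)$ in place of $p$, proves (1.2). ∎

## 5 Appendix I

We use the notation of Section 2, and write $\mathcal A_k=\{|T_{k-1}|\le n\rho/8\}\in\mathcal F_{k-1}$.

**Lemma 1.** *If $N$ exceeds an absolute constant, then on $\mathcal A_k$*
$$\|G_{k-1}\|_{\rm HS}+\|R_k\|_{\rm HS}\le\frac{Cn}{\sqrt{\ell_k}},\qquad\Big|s\delta_k-\frac{sT_{k-1}}n\Big|\le\frac C{\ell_k},\qquad\|s\xi_k\|_{r,k}\le C\Big(\sqrt{\frac r{\ell_k}}+\frac r{\rho\ell_k}\Big).$$
*Moreover $|\beta_k|\le2|s|$ and $|\beta_k-s|\le C(|T_{k-1}|/n+1/\ell_k)$. If also $|s\xi_k|\le1/4$, then $|\alpha_k|\le2|s|$.*

*Proof.* We have $\|G_{k-1}\|_{\rm HS}^2=\Im\operatorname{tr}G_{k-1}/v_{k-1}\le2n^2/\ell_k$, and (2.1) transfers this bound to $R_k$. By (2.2),
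$$\delta_k=\frac{T_{k-1}-s}n-\frac s{n^2}\operatorname{tr}R_kG_{k-1}.$$
This gives the second bound. It also gives $|s\delta_k|\le1/4$, from which the claims on $\alpha_k$ and $\beta_k$ follow. The bound on $\xi_k$ follows from Lemma 6, since $\|R_k\|/n\le1/(\rho\ell_k)$ and $|s|^2/n\le1/\ell_k$. ∎

**Lemma 2.** *Let $f$ be the Stieltjes transform of a probability measure, and let $N(z)<M$. If $n\le M$, then $|f(z)-s(z)|\le2M/(nv)$. If $n>M$, let $z'=u+iv'$ satisfy $N(z')=M$. Then $|f(z')-s(z')|\le\Im s(z')$ implies $|f(z)-s(z)|\le4M/(nv)$.*

*Proof.* The first claim follows from $|f|,|s|\le1/v$. For the second, $|\lambda-z|\ge(v/v')|\lambda-z'|$ gives $|f(z)-f(z')|\le(v'/v)\Im f(z')$, and the same holds for $s$. Hence $|f(z)-s(z)|\le4v'\Im s(z')/v$. ∎

The next lemma is an averaged local law. Earlier laws of this kind without logarithmic factors are in [7, 8]. We need one that holds along the whole characteristic, with $p$ up to order $N$.

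**Lemma 3.** *Assume (A). There are constants $C_0,L,C$, depending only on $K$, with the following properties.*

*(a) If $1\le p\le N/L$, then with probability at least $1-4e^{-p}$, for all $k$,*
$$|T_k|\le\frac{C_0\sqrt p}v\le\frac{n\rho}{8\sqrt N},\qquad|s\xi_k|\le\frac14 .$$

*(b) For all $z$, $k$ and $p\ge1$, we have $\|T_k\|_p\le Cp/v_k$.*

*Proof.* We prove (a) by induction on $n$. It is vacuous for $n<L$. The constants in Steps 1–4 do not depend on $C_0$ or $L$, which are chosen at the end.

*Step 1: deterministic weights.* Put
$$D_k=|1-t_ks^2|,\qquad\omega_k=\frac\rho{|s|D_k},\qquad B=\frac{D_n}v .$$
We have $D_k\ge1-t_k|s|^2=|s|^2\ell_k/n$. Multiplying $1-t_ks^2$ by $\bar s/|s|$ and taking imaginary parts gives $D_k\ge\rho/|s|$. Also $|D_k-D_j|\le|s|^2|k-j|/n$. It follows that $D_{k-1}$ and $D_k$ are comparable, that $D_n\le2D_k$, and that $D_k\le D_n\ell_k/\ell_n$. Hence
$$\omega_k\le1,\qquad\frac{D_k}{v_k}\le B,\qquad\sum_k\frac{D_k\omega_k}{v_k\ell_k}\le\frac{2\rho}{|s|v}\le2B.\tag{5.1}$$

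*Step 2: the recursion.* Take $A=I_n$ in (2.3), so that
$$q_k=1+\tfrac1n\operatorname{tr}R_k^2,\qquad\zeta_k=w_k^*R_k^2w_k-\tfrac1n\operatorname{tr}R_k^2 .$$
Define the $\mathcal F_{k-1}$-measurable quantities
$$\kappa_k=\frac{\ell_k}n\Big|1+\frac1n\operatorname{tr}G_{k-1}^2-\frac1{1-t_{k-1}s^2}\Big|+\frac{|T_{k-1}|}{n\rho}+\frac1{N_k},\qquad\sigma_k=\omega_k+\sqrt{\kappa_k}.$$
For the rest of this step we work on $\mathcal A_k$. There $\kappa_k$ is bounded by an absolute constant.

By (2.1) and Lemma 1, $|\operatorname{tr}R_k^2-\operatorname{tr}G_{k-1}^2|\le Cn^2/(N_k\ell_k)$. Replacing $t_{k-1}$ by $t_k$ changes $(1-t_{k-1}s^2)^{-1}$ by at most $Cn/(N_k\ell_k)$. Therefore
$$q_k=\frac1{1-t_ks^2}+O\Big(\frac{n\kappa_k}{\ell_k}\Big),\qquad v_k|sq_k|\le C\sigma_k.\tag{5.2}$$

The spectral theorem gives
$$2v_{k-1}^2\|G_{k-1}^2\|_{\rm HS}^2=v_{k-1}^{-1}\Im\operatorname{tr}G_{k-1}-\Re\operatorname{tr}G_{k-1}^2 .$$
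Put $y=t_{k-1}s^2$. The right side, divided by $n$, equals $O(n\kappa_k/\ell_k)$ plus
$$\frac1{1-|y|}-\Re\frac1{1-y}=\frac{(|y|-\Re y)(1+|y|)}{(1-|y|)\,|1-y|^2}\le\frac{Cn\omega_k^2}{\ell_k},$$
where we used $|y|-\Re y=2t_{k-1}\rho^2$. Thus $\|R_k^2\|_{\rm HS}\le Cn\sigma_k/(v_k\sqrt{\ell_k})$. By Cauchy–Schwarz, the last term of (2.3) is $O(\sigma_k/(v_k\ell_k))$.

Put
$$d_k=\beta_k\zeta_k+\beta_k^2q_k\xi_k,\qquad\psi_k=\big(|sq_k|\,|s\xi_k|^2+|s\xi_k|\,|\zeta_k|\big)\mathbf 1(|s\xi_k|\le1/4).$$
Then $E_{k-1}d_k=0$. Note that $1/(\rho\ell_k)\le\sigma_k/\sqrt{\ell_k}$, because $\kappa_k\ge1/N_k$. Lemmas 1 and 6 and (5.2) give
$$\|d_k\|_{r,k}+\|\psi_k\|_{r,k}\le\frac C{v_k}\Big(\sigma_k\sqrt{\frac r{\ell_k}}+\frac r{\rho\ell_k}\Big),\qquad E_{k-1}\psi_k\le\frac{C\sigma_k}{v_k\ell_k}.\tag{5.3}$$

If $|s\xi_k|\le1/4$, then $\beta_k\zeta_k+\alpha_k\beta_k\xi_kQ_k=d_k+O(\psi_k)$. Also $\beta_k-s=s^2\delta_k+O(|s|\,|s\delta_k|^2)$, so Lemma 1 and (5.2) give
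$$(\beta_k-s)q_k=\frac{s^2T_{k-1}}{n(1-t_ks^2)}+O\Big(\frac{\kappa_k}{\ell_k}|T_{k-1}|+\frac{\sigma_k}{v_k\ell_k}\Big).$$
Set $V_k=(1-t_ks^2)T_k$. On $\mathcal A_k\cap\{|s\xi_k|\le1/4\}$, identity (2.3) becomes
$$V_k-V_{k-1}=(1-t_ks^2)d_k+O\Big(\frac{\kappa_k}{\ell_k}|V_{k-1}|+D_k\psi_k+\frac{D_k\sigma_k}{v_k\ell_k}\Big).\tag{5.4}$$

*Step 3: use of the induction hypothesis.* We claim that there is an absolute constant $C_1$ such that
$$P\Big(\sum_k\mathbf 1_{\mathcal A_k}\frac{\sqrt{\kappa_k}}{\ell_k}>C_1\Big)\le e^{-p}.\tag{5.5}$$
The indices with $t_{k-1}<1/2$ contribute a bounded amount, since $\ell_k\ge n-k$. So let $t=t_{k-1}\ge1/2$, and put
$$m_t(z')=\sqrt t\,s(z'/\sqrt t),\qquad f(z')=\tfrac1n\operatorname{tr}(W_{[k-1]}-z')^{-1}-m_t(z').$$
Since $s(z_{k-1}/\sqrt t)=\sqrt t\,s$, we have $m_t(z_{k-1})=ts$ and $1+m_t'(z_{k-1})=(1-ts^2)^{-1}$. Hence
$$\kappa_k=\frac{\ell_k}n|f'(z_{k-1})|+\frac{|f(z_{k-1})|}\rho+\frac1{N_k}.$$

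Let $|z'-z_{k-1}|=v_{k-1}/2$. By Harnack's inequality, $\Im m_t(z')$ is comparable to $\rho$. The matrix $W_{[k-1]}/\sqrt t$ satisfies (A) in dimension $k-1<n$. At the point $z'/\sqrt t$, its parameter $N$ equals
$$N'=n\,\Im z'\,\Im m_t(z')\ge cN_k .$$
The induction hypothesis with $p=N'/L$ gives
$$P\big(|f(z')|>\Im m_t(z')/\sqrt{N'}\big)\le4e^{-N'/L},$$
and this bound is trivial when $N'<L$. Since $N_k/(Lp)\ge\ell_k/\ell_n$, we obtain
$$\big\|\min(1,|f(z')|/\rho)\big\|_p\le C\big(N_k^{-1/2}+e^{-cN_k/(Lp)}\big)\le C(\ell_n/\ell_k)^{1/2}.$$

A Stieltjes transform changes between $z_{k-1}$ and $z'$ by at most its imaginary part at $z_{k-1}$. Hence $|f(z')|\le C\rho$ on $\mathcal A_k$. Cauchy's formula on the circle now gives $\|\mathbf 1_{\mathcal A_k}\kappa_k\|_p\le C(\ell_n/\ell_k)^{1/2}$. The sum in (5.5) therefore has $L^p$ norm at most $C+C\ell_n^{1/4}\sum_k\ell_k^{-5/4}\le C$. All constants in this step are absolute, and Markov's inequality proves (5.5).

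*Step 4: conclusion of (a).* By Lemma 1,
$$P\big(\exists k:\ \mathcal A_k\text{ holds and }|s\xi_k|>1/4\big)\le C\sum_ke^{-c\rho\ell_k}\le\frac C\rho e^{-cN/\rho}\le Ce^{-cN/2}.\tag{5.6}$$
This is at most $e^{-p}$ if $L$ is large.

Let $\chi_k$ be the indicator that $\mathcal A_1,\dots,\mathcal A_k$ hold and $\sum_{j\le k}\sqrt{\kappa_j}/\ell_j\le C_1$. It is $\mathcal F_{k-1}$-measurable. By (5.1),
$$\sum_k\chi_k\frac{D_k\sigma_k}{v_k\ell_k}\le CB,\qquad\sum_k\chi_k\frac{D_k^2\sigma_k^2}{v_k^2\ell_k}\le CB^2,\qquad\frac{D_k}{v_k\rho\ell_k}\le\frac BN .$$
Apply Lemma 5 and (5.3), with $a=CB$ and $b=CB/N$. Outside an event of probability $2e^{-p}$,
$$\max_j\Big|\sum_{k\le j}\chi_k(1-t_ks^2)d_k\Big|+\sum_k\chi_kD_k\psi_k\le CB\sqrt p .$$

Discard also the events in (5.5) and (5.6). If $\chi_k=1$, then (5.4) holds up to time $k$, and $\sum_{j\le k}\kappa_j/\ell_j\le C$. The discrete Gronwall inequality gives $|V_k|\le CB\sqrt p$. Since $D_n\le2D_k$, we get $|T_k|\le C_0\sqrt p/v$, with $C_0$ depending only on $K$.

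Now choose $L\ge64C_0^2$, large enough also for Lemma 1 and (5.6). Then $C_0\sqrt p/v\le n\rho/(8\sqrt N)$, so $\mathcal A_{k+1}$ holds and $\chi_{k+1}=1$. Induction on $k$ proves (a).

For (b), part (a) and Lemma 2 with $M=Lp$ give $P(|T_n|>Cp/v)\le4e^{-p}$ for all $z$ and $p$. This is (b) for $k=n$. For $1\le k<n$, apply it to $W_{[k]}/\sqrt{t_k}$ at the point $z_k/\sqrt{t_k}$. ∎

**Lemma 4.** *Let $(Z_x)$ be a centered Gaussian process on a finite set, and let $d(x,y)=\|Z_x-Z_y\|_2$. Suppose that $|Z_x-Z_y|\le\Xi\,d(x,y)$ for all $x,y$, where $E\,\Xi\le C\sqrt n$. Let $f_1,\dots,f_m$, $m\le n$, be maps into a real coordinate space such that*
$$\sum_l\|f_l(x)-f_l(y)\|\ge c\sqrt n\,d(x,y).$$
*If the $\varepsilon_l$ are independent vectors of independent signs, then*
$$E\max_xZ_x\le C'\mathcal B,\qquad\mathcal B=E\max_x\sum_l\varepsilon_l^Tf_l(x),$$
*where $C'$ depends only on $C$ and $c$.*

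*Proof.* By Lemma 8, we can write $(f_l(x))_l=h_1(x)+h_2(x)$. Here $h_1(x)$ has $\ell^1$ norm at most $C\mathcal B$, and $E\max_x\mathbf g^Th_2(x)\le C\mathcal B$ for a real standard Gaussian vector $\mathbf g$. The hypothesis and Cauchy–Schwarz give
$$c\sqrt n\,d(x,y)\le2C\mathcal B+\sqrt n\,\|h_2(x)-h_2(y)\| .$$
Take a maximal subset whose points are at $d$-distance more than $\theta=4C\mathcal B/(c\sqrt n)$ from each other. On this subset, $d(x,y)\le(2/c)\|h_2(x)-h_2(y)\|$. By the Sudakov–Fernique inequality, the expected maximum of $Z$ there is at most $2C\mathcal B/c$. Passing to the whole set adds at most $\theta E\,\Xi$. ∎

## 6 Appendix II

**Lemma 5** (Bernstein's inequality for martingales). *Let $d_k$ be complex and $\mathcal F_k$-measurable. Suppose that $\|d_k\|_{r,k}\le a_k\sqrt r+b_kr$ for all $r\ge1$, where $a_k,b_k\ge0$ are $\mathcal F_{k-1}$-measurable. Suppose also that $\sum_k(a_k^2+b_k^2)\le a^2$ and $\max_kb_k\le b$ for constants $a,b$. Then for $p\ge1$, with probability at least $1-e^{-p}$,*
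$$\max_j\Big|\sum_{k\le j}(d_k-E_{k-1}d_k)\Big|\le C(a\sqrt p+bp).$$

Indeed, for real $d_k$, expanding the exponential gives $E_{k-1}e^{\theta(d_k-E_{k-1}d_k)}\le e^{C\theta^2(a_k^2+b_k^2)}$ for $|\theta|\le c/b$. The maximal inequality for positive supermartingales then applies to the real and imaginary parts.

**Lemma 6** (Hanson–Wright inequality [15]). *Let $X$ have independent centered coordinates with $E\exp(|X_i|^2/K^2)\le2$. For every complex matrix $A$ and $r\ge1$,*
$$\|X^*AX-EX^*AX\|_r\le C\big(\sqrt r\,\|A\|_{\rm HS}+r\|A\|\big).$$

The result in [15] is for real $X$. For $X=X'+iX''$, the only additional term is $iX'^T(A-A^T)X''$, whose matrix has zero diagonal. It is four times the average, over all sets $J$, of its restriction to $J\times J^c$. Each restriction is a quadratic form in independent real variables, so the real case applies.

**Lemma 7** (Talagrand; see Theorems 8.5.5 and 8.6.1 of [19]). *Let $(U_x)$ be a separable real process and $(Z_x)$ a centered Gaussian process, with $\|U_x-U_y\|_r\le\sqrt r\,\|Z_x-Z_y\|_2$ for all $r\ge1$. For $p\ge1$, with probability at least $1-e^{-p}$,*
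$$\sup_{x,y}|U_x-U_y|\le C\Big(E\sup_xZ_x+\sqrt p\,\sup_{x,y}\|Z_x-Z_y\|_2\Big).$$

**Lemma 8** (Bednorz and Latała, Theorem 1.1 of [4]). *Let $\mathcal S\subset\mathbb R^m$ be finite, and let $\mathcal B=E\max_{t\in\mathcal S}\varepsilon^Tt$, where $\varepsilon$ is a vector of independent signs. Then $\mathcal S\subset\mathcal S_1+\mathcal S_2$, where*
$$\sup_{t\in\mathcal S_1}\sum_i|t_i|\le C\mathcal B,\qquad E\sup_{t\in\mathcal S_2}\mathbf g^Tt\le C\mathcal B .$$
*Here $\mathbf g$ is a real standard Gaussian vector and $C$ is absolute.*

**Lemma 9** (Theorem 4.4.5 of [19], applied to the triangular parts of $\Re W_n$ and $\Im W_n$). *Under (A), for $p\ge1$,*
$$P\big(\|W_n\|>C(1+\sqrt{p/n})\big)\le e^{-p}.$$
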